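# The Sharp Rate of Huber Regularization for Planar Variational Inequalities of the Second Kind Involving the $p$-Laplacian and $L^2$ Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Huber regularization, with parameter $\gamma$, of the Herschel–Bulkley variational inequality in a smooth bounded planar domain. The known bound for the error, measured by the monotonicity pairing of the $p$-Laplacian, is $O(\gamma^{-1})$. For every $1<p<\infty$ and every load in $L^2$ we improve it to $O(\gamma^{-1-2/(3p'+4)})$, and we construct loads showing that this exponent is optimal. For $p\ge2$ this determines the sharp rate in $W_0^{1,p}$. In particular, the sharp $H^1$ rate for the Bingham problem with $L^2$ loads is $\gamma^{-3/5}$, in place of the classical $\gamma^{-1/2}$. The construction also gives lower bounds for loads in other Lebesgue spaces, for which we do not prove matching upper bounds.

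## 1 Introduction

The steady flow of a Herschel–Bulkley material along a pipe with cross-section $\Omega\subset\mathbb R^2$ is described by the minimizer $\bar u\in W_0^{1,p}(\Omega)$ of

$$J(v)=\frac1p\int_\Omega|\nabla v|^p\,dx+g\int_\Omega|\nabla v|\,dx-\int_\Omega fv\,dx .$$

The case $p=2$ is the Bingham model. Many solvers replace the second term by its Huber regularization with a large parameter $\gamma$, and compute the resulting minimizer $u_\gamma$. The regularized problem gets harder as $\gamma$ grows, so it matters how large $\gamma$ has to be.

For $p=2$, square root estimates for regularization errors are classical; see Glowinski, Lions and Trémolières [6], and the comparison of regularizations by Frigaard and Nouar [5]. De los Reyes and González [4] analyzed the Huber regularization, and their argument gives $\|u_\gamma-\bar u\|_{H^1}=O(\gamma^{-1/2})$. González-Andrade [7] extended it to all $p$ and $f\in L^{p'}(\Omega)$, obtaining

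$$D:=\int_\Omega\big(|\nabla u_\gamma|^{p-2}\nabla u_\gamma-|\nabla\bar u|^{p-2}\nabla\bar u\big)\cdot\nabla(u_\gamma-\bar u)\,dx\le\frac{g^2|\Omega|}{\gamma}. \tag{1.1}$$

For $p\ge2$ this yields the rate $\gamma^{-1/p}$ in $W_0^{1,p}$. The square root rate remains in use in recent work [13]. We know of no better exponent for general $L^2$ loads, and of no matching lower bound.

In this paper we determine how far (1.1) can be improved when $\Omega$ is smooth and $f\in L^2(\Omega)$. Put

$$\alpha(q)=1+\frac{2}{3(p'+q')-2},\qquad\text{so that}\qquad \alpha(2)=1+\frac2{3p'+4}=\frac{9p-6}{7p-4}.$$

We prove that $D=O(\gamma^{-\alpha(2)})$ for every $f\in L^2(\Omega)$, with no hypothesis on the rigid zones. In the other direction, for $\min(2,p')\le q\le\infty$, no exponent larger than $\alpha(q)$ is valid for all $f\in L^q(\Omega)$. The two results match for $q=2$. When $p=2$, this is exactly the class of loads in [7], and the sharp $H^1$ rate is $\gamma^{-3/5}$.

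For $q\neq2$ the lower bound limits any further improvement. For bounded loads and $p=2$, the $H^1$ exponent cannot exceed $9/14$. For $f\in L^{p'}$ and $p>2$, the exponent $1/p$ of [7] cannot be raised above $3p/(3p^2-2p+2)$.

The upper bound rests on a Sard-type property: outside a small set of levels of $u_\gamma$, the multiplier almost attains the yield stress on average. This is in the spirit of Yomdin's estimates for near-critical values [14], but it comes from the equation rather than from smoothness. Its proof uses Kruzhkov's device of doubling the variables [9], with a nonlocal curvature of the kind studied in [12] as test function. We also use a second order estimate of the type found by Brezis [2] and by Cianchi and Maz'ya [3]. The lower bound comes from loads for which the material is on the verge of yielding along many closed curves, all passing through one narrow neck.

Section 2 fixes the notation. Section 3 contains the upper bound and Section 4 the lower bounds. Section 5 lists what remains open.

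## 2 Problem Statement and Regularization

Throughout, $\Omega\subset\mathbb R^2$ is a bounded domain with $C^\infty$ boundary and $1<p<\infty$. A prime on an exponent denotes its conjugate. The substitution $u=g^{1/(p-1)}\tilde u$, $f=g\tilde f$ changes $\gamma$ only by a constant factor, so we take $g=1$. We set $\varepsilon=1/\gamma$ and index the regularized objects by $\varepsilon$.

The Huber function is

$$\psi_\varepsilon(\xi)=\max_{|z|\le1}\Big(z\cdot\xi-\frac\varepsilon2|z|^2\Big)=\begin{cases}|\xi|-\varepsilon/2,&|\xi|\ge\varepsilon,\\ |\xi|^2/(2\varepsilon),&|\xi|<\varepsilon.\end{cases}\tag{2.1}$$

Let $J_\varepsilon$ be obtained from $J$ by replacing the term $\int|\nabla v|$ with $\int\psi_\varepsilon(\nabla v)$. Its unique minimizer $u_\varepsilon$ satisfies

$$-\operatorname{div}\big(|\nabla u_\varepsilon|^{p-2}\nabla u_\varepsilon+\mathbf w_\varepsilon\big)=f,\qquad \mathbf w_\varepsilon=\frac{\nabla u_\varepsilon}{\max(\varepsilon,|\nabla u_\varepsilon|)}.\tag{2.2}$$

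We write $D_f(\varepsilon)$ for the quantity in (1.1). For $p\ge2$ one has $\|\nabla(u_\varepsilon-\bar u)\|_p^p\le C_pD_f(\varepsilon)$. If $\bar u=0$, then $D_f(\varepsilon)=\|\nabla u_\varepsilon\|_p^p$ for every $p$.

## 3 An Improved Error Estimate

In this section $\|f\|_2\le L$, and the positive constants $c,C$ depend only on $p$, $\Omega$ and $L$.

### 3.1 A Smoothing Procedure

Let $0<\delta<\varepsilon<1/2$. We make three choices.

- Let $a(s)=s\varrho(s)^{p-2}$, where $\varrho$ is smooth and convex, equal to a positive constant near $0$, and equal to $s$ for $s\ge\delta$. Then $sa'(s)/a(s)$ lies between $1$ and $p-1$.
- Let $B$ be smooth and concave on $[0,\infty)$, with $B(s)=\min(s,1)$ for $|s-1|\ge\delta$.
- Let $f_\delta\in C^\infty(\overline\Omega)$ satisfy $\|f_\delta\|_2\le L$ and $f_\delta\to f$ in $L^2$.

Put $\varepsilon_1=\varepsilon$ and $\varepsilon_2=\delta$. For $i=1,2$ let $u_i\in W_0^{1,p}(\Omega)$ solve

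$$-\operatorname{div}\sigma_i=f_\delta,\qquad \sigma_i=\mathbf a_i+\mathbf w_i,\qquad \mathbf a_i=a_in_i,\qquad \mathbf w_i=b_in_i,$$

where $s_i=|\nabla u_i|$, $n_i=\nabla u_i/s_i$, $a_i=a(s_i)$ and $b_i=B(s_i/\varepsilon_i)$.

The flux is a smooth function of the gradient. For fixed $\delta$, its derivative has eigenvalues comparable to $(1+s_i)^{p-2}$. Solutions of such Dirichlet problems with smooth data are bounded and belong to $C^{1,\beta}(\overline\Omega)$ for some $\beta>0$ [10, Ch. 4], [11]. Hence $u_i\in C^\infty(\overline\Omega)$ by Schauder theory.

As $\delta\to0$, the gradient parts of the two energy densities converge uniformly to those of $J_\varepsilon$ and $J$. Thus $u_1$ and $u_2$ are minimizing families for these functionals, and uniform convexity of $L^p$ gives

$$u_1\to u_\varepsilon,\qquad u_2\to\bar u\qquad\text{in }W_0^{1,p}(\Omega).\tag{3.1}$$

Let $t_i$ be the rotation of $n_i$ by a right angle. We omit the index when only one solution is involved.

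**Lemma 1.** *For $i=1,2$ there is a function $G=G_i\ge0$ such that $\|G\|_2+\|a\|_2\le C$ and, almost everywhere,*

$$|\nabla a|+|\nabla b|+|\operatorname{div}\mathbf w|\le CG,\tag{3.2}$$

$$|\nabla^2u|\le\varepsilon_iG\quad\text{where }s\le\varepsilon_i/2,\tag{3.3}$$

$$|\partial_tn|+\sqrt a\,|\nabla n|+|\partial_ta|/\sqrt a\le CG\quad\text{where }s\ge2\varepsilon_i.\tag{3.4}$$

*Proof.* Let $\tau=a+b$, and let primes denote derivatives in $s$. In the frame $(n,t)$ we have $\nabla\sigma=\operatorname{diag}(\tau',\tau/s)\nabla^2u$. Define $G$ by

$$G^2=\operatorname{tr}\big((\nabla\sigma)^2\big)=\tau'^2u_{nn}^2+2\tau'\frac\tau s u_{nt}^2+\frac{\tau^2}{s^2}u_{tt}^2 .$$

In the same frame,

$$\nabla s=(u_{nn},u_{nt}),\quad \partial_nn=\frac{u_{nt}}s t,\quad \partial_tn=\frac{u_{tt}}s t,\quad \operatorname{div}\mathbf w=b'u_{nn}+\frac bs u_{tt}.$$

Concavity gives $0\le b'\le b/s$, so $\tau'\le C\tau/s$, and (3.2) follows. For (3.3), both $\tau'$ and $\tau/s$ are at least $1/\varepsilon_i$. For (3.4), we have $\tau=1+a$, and $\tau'=a'$ is comparable to $a/s$.

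The field $\sigma$ is normal to $\partial\Omega$. Therefore, with $\mathcal K$ the curvature of $\partial\Omega$, integration by parts [8, Th. 3.1.1.1] gives

$$\int_\Omega f_\delta^2=\int_\Omega G^2+\int_{\partial\Omega}\mathcal K\tau^2 .$$

Testing the equation with $u$ gives $\|\tau\|_1\le C$. We also have $|\nabla\tau|\le CG$ and, for every $\nu>0$,

$$\int_{\partial\Omega}\tau^2+\int_\Omega\tau^2\le\nu\|\nabla\tau\|_2^2+C_\nu\|\tau\|_1^2.$$

Taking $\nu$ small bounds $\|G\|_2$ and $\|\tau\|_2$. ∎

### 3.2 The Levels That Meet the Inactive Set

In this subsection $u=u_1$, extended by zero outside $\Omega$. Let $T_0$ consist of $0$ and the critical values of $u$ on $\overline\Omega$. This set is compact, and null by Sard's theorem. Put $\Omega'=\{u\notin T_0\}$. Then $\nabla u=0$, and so $b=0$, almost everywhere in $\Omega\setminus\Omega'$.

For $\lambda\notin T_0$, the set $\Gamma_\lambda=\{u=\lambda\}$ is a finite union of smooth Jordan curves, which we call loops. Fix $R_0\le1$ such that every Jordan curve in $\Omega$ of length less than $2R_0$ encloses a subset of $\Omega$. Let $0<R\le R_0$, and let $S\subset\Omega'$ be the union of all loops of length less than $2R$.

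**Lemma 2.** $\int_Sb^2\le CR^2$.

*Proof.* Let $U$ be the domain enclosed by such a loop, so that $|U|\le R^2$. On $\partial U$ the field $\mathbf w$ is normal and has a fixed orientation. Hence $\int_{\partial U}b=|\int_U\operatorname{div}\mathbf w|$. The Sobolev inequality for $b1_U\in BV(\mathbb R^2)$ and (3.2) give

$$\|b\|_{L^2(U)}\le C\Big(\int_U|\nabla b|+\int_{\partial U}b\Big)\le C\int_UG\le CR\|G\|_{L^2(U)}.$$

Each short loop is enclosed by a short loop of a nearby level, so countably many of the domains $U$ cover $S$. Any two of them are nested or disjoint. We square the estimate, sum over the maximal members of a finite subfamily, and pass to the limit. ∎

For $x\in\Omega'$ let $\Gamma(x)=\Gamma_{u(x)}\cap B_R(x)$, and define

$$k(x)=\frac1{\pi R^2}\int_{B_R(x)}\operatorname{sign}\big(u(x)-u(y)\big)\,dy,$$

$$\Theta(x)=\frac1R\int_{\Gamma(x)}|n(y)-n(x)|^2\,d\mathcal H^1(y),\qquad \Lambda(x)=\frac1R\,\mathcal H^1\big(\Gamma(x)\cap\{s>4\varepsilon\}\big).$$

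**Lemma 3.** *On $\Omega'\setminus S$ we have $|k|\le C\sqrt\Theta$.*

*Proof.* We may assume that $x=0$, $n(x)=e_2$ and $\Theta=\Theta(x)<1$. The loop through $0$ contains an arc $X:(-R,R)\to B_R$, injective and parametrized by length, with $X(0)=0$ and $|X'-e_1|=|n(X)-e_2|$. By the Cauchy–Schwarz inequality,

$$|X(r)-re_1|\le\kappa:=R\sqrt\Theta.$$

So every vertical chord of $B_R$ with $|y_1|<R-\kappa$ meets the arc at a point with $|y_2|\le\kappa$. The other vertical chords cover an area of at most $4R\kappa$.

Where $n\cdot e_2\le0$ we have $|n-e_2|^2\ge2$. That part of $\Gamma(x)$ therefore has length at most $R\Theta/2$, and the vertical chords meeting it cover an area of at most $R^2\Theta$.

On each remaining chord, $u-u(0)$ has positive derivative at all its zeros. It therefore has exactly one zero, and there $|y_2|\le\kappa$. The integral of its sign along the chord is at most $2\kappa$ in absolute value. Altogether, $\pi R^2|k|\le8R\kappa+R^2\Theta$. ∎

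**Lemma 4.** $\displaystyle I:=\int_{\Omega'}\big((1-b)\Lambda+b^2\Theta\big)\le CR^2$.

*Proof.* The field $z=b\mathbf w=b^2n$ is Lipschitz on $\overline\Omega$, and $|\operatorname{div}z|\le CbG$. Put

$$K=\frac{1_{B_R}}{\pi R^2},\qquad \mu(x)=\int_{\mathbb R^2\setminus\Omega}K(x-y)\,dy,\qquad h_\eta(r)=\max\big(-1,\min(1,r/\eta)\big).$$

The function $k_\eta(x)=\int K(\xi)h_\eta(u(x)-u(x+\xi))\,d\xi$ is Lipschitz and tends to $k$ on $\Omega'$ as $\eta\to0$. We differentiate it and symmetrize in $x$ and $y=x+\xi$. This gives

$$\int_\Omega z\cdot\nabla k_\eta=Q_\eta+\frac1\eta\int_{\Omega\cap\{|u|<\eta\}}\mu\, b^2s,\tag{3.5}$$

where

$$Q_\eta=\frac12\iint_{\Omega\times\Omega}K(x-y)\,h_\eta'\big(u(x)-u(y)\big)\,\big(z(x)-z(y)\big)\cdot\big(\nabla u(x)-\nabla u(y)\big)\,dx\,dy .$$

By Fatou's lemma in normal coordinates at $\partial\Omega$, the last term of (3.5) has lower limit at least $\int_{\partial\Omega}\mu b^2$. On $\partial\Omega$ we have $|k_\eta|\le1-\mu$, because $u$ vanishes there and outside $\Omega$. We also have $\mu\ge\frac12-CR$ there, because the boundary is smooth. Integrating by parts on the left of (3.5), we obtain

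$$\limsup_{\eta\to0}Q_\eta\le C\int_{\Omega'}|k|bG+\int_{\partial\Omega}(1-2\mu)b^2\le C\|kb\|_{L^2(\Omega')}+CR.\tag{3.6}$$

Next, with subscripts denoting the point of evaluation,

$$\begin{aligned}(z_x-z_y)\cdot(\nabla u_x-\nabla u_y)&=(b_x^2-b_y^2)(s_x-s_y)+\tfrac12(b_x^2s_y+b_y^2s_x)|n_x-n_y|^2\\&\ge\tfrac12s_y\Big((1-b_x)1_{\{s_y>4\varepsilon\}}+b_x^2|n_x-n_y|^2\Big).\end{aligned}$$

Here we used that $b_x<1$ implies $s_x<2\varepsilon$. The coarea formula in $y$ and Fatou's lemma now give

$$\liminf_{\eta\to0}Q_\eta\ge\frac I{2\pi R}.$$

Since $|k|\le1$, (3.6) shows that $I$ is finite. By Lemmas 2 and 3, $\|kb\|_{L^2(\Omega')}\le C(\sqrt I+R)$. Hence $I\le CR(\sqrt I+R)$, and the claim follows. ∎

**Proposition 5.** *For $0<R\le R_0$ there is a Borel set $T\subset\mathbb R$ such that*

$$|T|\le\frac{C\varepsilon}R,\qquad \int_{\{u\notin T\}}(1-b)\le CR^2 .$$

*Proof.* Let $T=T_0\cup T_1\cup T_2$, where

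$$T_1=\{\lambda\notin T_0:\ \Gamma_\lambda\text{ meets }\{s<\varepsilon/4\}\},\qquad T_2=\{\lambda\notin T_0:\ \mathcal H^1(\Gamma_\lambda\cap\{s\le4\varepsilon\})>R\}.$$

The coarea formula gives $R|T_2|\le4\varepsilon|\Omega|$.

For $T_1$ we use the familiar control of the turning of level curves by the Hessian (compare [1]). Both $|\partial_tn|$ and $|\partial_t\log s|$ are at most $|\nabla^2u|/s$. Consider a loop meeting $\{s<\varepsilon/4\}$. If it stays in $\{s\le\varepsilon/2\}$, its normal turns by $2\pi$ in that set. Otherwise $\log s$ varies by at least $\log2$ along an arc in that set. By the coarea formula and (3.3),

$$|T_1|\log2\le\int_{\{s\le\varepsilon/2\}}|\nabla^2u|\le C\varepsilon .$$

Suppose now that $u(x)\notin T$. If $x\notin S$, then $\Gamma(x)$ has length at least $2R$, so $\Lambda(x)\ge1$. If $x\in S$, we use $b(x)\ge1/4$. Thus

$$\int_{\{u\notin T\}}(1-b)\le I+16\int_Sb^2\le CR^2.\qquad∎$$

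### 3.3 The Error Estimate

**Theorem 6.** *Let $\Omega\subset\mathbb R^2$ be smooth and bounded, $1<p<\infty$ and $\|f\|_2\le L$. There are $C=C(p,\Omega,L)$ and $\varepsilon_0=\varepsilon_0(p,\Omega)>0$ such that*

$$D_f(\varepsilon)\le C\varepsilon^{1+2/(3p'+4)}\qquad\text{for }0<\varepsilon\le\varepsilon_0 .$$

*Proof.* Set

$$R=\varepsilon^{1/(3p'+4)},\qquad a_0=R^3,\qquad m=\varepsilon/R .$$

Since $3/(3p'+4)<p-1$, we can choose $\varepsilon_0$ so that $R\le R_0$ and $a_0\ge(2\varepsilon)^{p-1}$. Then $a_i\ge a_0$ implies $s_i\ge2\varepsilon$, $b_i=1$ and $a_i=s_i^{p-1}$. Write $G=G_1+G_2$ and $\vartheta=|n_1-n_2|$.

*Step 1: removing the exceptional levels.* Take $T$ from Proposition 5 and let $v=F(u_1)$, where $F(\lambda)=\int_0^\lambda1_T$. Then $v$ is Lipschitz and vanishes on $\partial\Omega$. Moreover, $|v|\le Cm$ and $\nabla v=1_T(u_1)\nabla u_1$ almost everywhere. Define

$$e=(\mathbf a_1-\mathbf a_2)\cdot\nabla(u_1-u_2)+s_2-\mathbf w_1\cdot\nabla u_2,\qquad E=\int_\Omega e .$$

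We always have $e\ge(a_1-a_2)(s_1-s_2)\ge0$, and

$$e\ge(a_1-a_2)(s_1-s_2)+\tfrac12(1+a_1)s_2\vartheta^2\qquad\text{where }b_1=1,\ s_2>0.\tag{3.7}$$

Testing $\operatorname{div}(\sigma_1-\sigma_2)=0$ with $u_1-u_2-v$ gives

$$E=\int_\Omega(1-b_2)s_2+\int_{\{u_1\notin T\}}(\mathbf w_2-\mathbf w_1)\cdot\nabla u_1+\int_\Omega(\mathbf a_1-\mathbf a_2)\cdot\nabla v .$$

The first integrand is at most $2\delta$. The second is at most $(1-b_1)s_1\le2\varepsilon(1-b_1)$. Hence

$$E\le C\delta+C\varepsilon R^2+\int_\Omega(\mathbf a_1-\mathbf a_2)\cdot\nabla v .\tag{3.8}$$

We shall also need a trace inequality. Note that $|\nabla v|\le\mathbf w_1\cdot\nabla v+2\varepsilon$. For Lipschitz $\zeta\ge0$, integration by parts, (3.2) and the embedding $W^{1,1}\subset L^2$ give

$$\int_\Omega\zeta|\nabla v|\le Cm\int_\Omega\big(|\nabla\zeta|+\zeta G+\zeta\big)\le Cm\|\zeta\|_{W^{1,1}}.\tag{3.9}$$

*Step 2: a cutoff.* Where $s_1s_2>0$, put

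$$\Xi=\frac{a_0+|a_1-a_2|+\vartheta^2}{a_1},\qquad \chi=\min\big(1,(2-4\Xi)_+\big),$$

and let $\chi=0$ elsewhere. On $\{\chi>0\}$ we have

$$a_1\ge2a_0,\qquad \tfrac12a_1\le a_2\le\tfrac32a_1,\qquad\vartheta^2\le a_1.$$

Thus $\chi$ is Lipschitz, and (3.4) applies to both solutions on this set. There, (3.2) and (3.4) bound the gradients of $a_1$, $a_2$ and $\vartheta^2$ by $CG$. Since $|t_1-t_2|=\vartheta$, we also have

$$|\partial_{t_1}a_2|\le|\partial_{t_2}a_2|+\vartheta|\nabla a_2|\le C\sqrt{a_1}\,G,\qquad |\partial_{t_1}n_2|\le|\partial_{t_2}n_2|+\vartheta|\nabla n_2|\le CG .$$

So the derivatives of $a_1$, $a_2$ and $\vartheta^2$ along $t_1$ are bounded by $C\sqrt{a_1}\,G$. Consequently,

$$|\nabla\chi|\le CG/a_1,\qquad|\partial_{t_1}\chi|\le CG/\sqrt{a_1}.\tag{3.10}$$

*Step 3: the region where the gradients are close.* On $\{\chi>0\}$ we have $\mathbf w_1-\mathbf w_2=n_1-n_2$, and $(n_1-n_2)\cdot\nabla v\ge0$. Hence

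$$\int\chi(\mathbf a_1-\mathbf a_2)\cdot\nabla v\le\int\chi(\sigma_1-\sigma_2)\cdot\nabla v=-\int v\,(\sigma_1-\sigma_2)\cdot\nabla\chi .$$

The component of $n_1-n_2$ along $n_1$ is $\vartheta^2/2\le\vartheta\sqrt{a_1}$, and the component along $t_1$ has modulus at most $\vartheta$. Also, $|\mathbf a_1-\mathbf a_2|\le|a_1-a_2|+a_1\vartheta$. By (3.10), then (3.7) and $a_1s_1=a_1^{p'}$,

$$|(\sigma_1-\sigma_2)\cdot\nabla\chi|\le CG\Big(\frac{|a_1-a_2|}{a_1}+\vartheta+\frac\vartheta{\sqrt{a_1}}\Big)\le CG\big(e\,a_1^{-p'}\big)^{1/2}.$$

It follows that

$$\int\chi(\mathbf a_1-\mathbf a_2)\cdot\nabla v\le Cm\big(Ea_0^{-p'}\big)^{1/2}.\tag{3.11}$$

*Step 4: the remaining region.* Let $\zeta=(1-\chi)(a_1+a_2-32a_0)_+$. We claim that $e\ge ca_0^{p'}$ where $\zeta>0$. At such a point $\bar a:=\max(a_1,a_2)>16a_0$.

- If $|a_1-a_2|\ge\bar a/16$, then $e\ge(a_1-a_2)(s_1-s_2)\ge c\bar a^{p'}$.
- Otherwise $a_1,a_2>15a_0$ and $a_0+|a_1-a_2|<2a_1/15$. Since $\chi<1$, we have $\Xi>1/4$, so $\vartheta^2\ge a_1/10$. Then (3.7) gives the claim.

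Thus $|\{\zeta>0\}|\le CEa_0^{-p'}$. By (3.2) and (3.10), $\zeta+|\nabla\zeta|\le C(a_1+a_2+G)1_{\{\zeta>0\}}$. Lemma 1 then gives $\|\zeta\|_{W^{1,1}}\le C(Ea_0^{-p'})^{1/2}$. Applying (3.9) to $32a_0+\zeta$, we find

$$\int(1-\chi)|\mathbf a_1-\mathbf a_2||\nabla v|\le Cma_0+Cm\big(Ea_0^{-p'}\big)^{1/2}.\tag{3.12}$$

*Step 5: conclusion.* By (3.8), (3.11), (3.12) and Young's inequality,

$$E\le C\big(\delta+\varepsilon R^2+ma_0+m^2a_0^{-p'}\big).$$

Each of the last three terms equals $\varepsilon R^2$. Finally, $E\ge\int(\mathbf a_1-\mathbf a_2)\cdot\nabla(u_1-u_2)$, and by (3.1) this integral tends to $D_f(\varepsilon)$ as $\delta\to0$. ∎

## 4 Lower Bounds

Fix $q$ with $\min(2,p')\le q\le\infty$, and write $\alpha=\alpha(q)$. The local notation of Section 3 is no longer in force.

The dilation $u(x)\mapsto\lambda^{-1}u(\lambda x)$, $f(x)\mapsto\lambda f(\lambda x)$ preserves $\varepsilon$ and $\|f\|_2$, and multiplies $D_f$ by a constant. We may therefore assume that $\overline{B_3(0)}\subset\Omega$.

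### 4.1 A Family of Critical Loads

We shall place closed curves at spacing $H$ on which every admissible stress is exactly at yield. Between them, equilibrium forces a tangential stress of size $\sqrt H$, which costs about $\varepsilon H$ in the regularized dual energy. This cost disappears if the stress may exceed the yield value by $H^{3/2}$ on part of each curve. All but the two extreme curves pass through one narrow neck, so the excess is needed only on a small area.

Let $[r_0,r_0+2\ell]\subset[1,2]$, let $N\ge4$ be an integer, and put

$$H=\ell/N,\qquad r_j=r_0+jH,\qquad\eta=H^{3/2},\qquad h=(\eta/\ell)^{q'}.$$

We take $N$ so large that $\eta/\ell\le H/4$, and hence $h\le H/4$. Constants without a subscript are independent of $r_0$, $\ell$ and $N$.

Fix open arcs $I_0,I_1$ of the unit circle with disjoint closures. Fix also smooth functions of the polar angle $\theta$ as follows.

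- $0\le\beta\le1$, with $\beta=0$ on $I_0$ and $\beta=1$ on $I_1$.
- $0\le\zeta\le1$, with support in $I_0$ and $\zeta=1$ on some arc.
- $\varphi^+$ and $\varphi^-$ have derivatives supported in $I_0\cup I_1$, and are nonincreasing on $I_0$. Their difference is not identically zero and is supported in $\{\zeta=1\}$.

Thus $\varphi^+$ and $\varphi^-$ rise together along $I_1$ and descend at different places along $I_0$. After scaling, their $C^1$ norms are at most a small absolute constant $\kappa\le1$, chosen below.

**The curves.** Let $\Sigma$ be continuous and piecewise affine. It vanishes on $[r_0,r_1]$, has slope $1-h$ on $[r_1,r_{N-1}]$, is constant on $[r_{N-1},r_N]$, and returns affinely to $0$ on $[r_N,r_0+2\ell]$. On the annulus $Q=\{r_0\le|x|\le r_0+2\ell\}$ we introduce coordinates $(\theta,r)$ by

$$|x|=Y(\theta,r):=r-\beta(\theta)\Sigma(r).$$

They are bi-Lipschitz, since $h\le Y_r\le2$. The curves $r=\text{const}$ are smooth, with curvature bounded by $C$. Let $n$ be their outer unit normal and $t$ their counterclockwise unit tangent. Then $n$ is Lipschitz, and $\operatorname{div}n$ is the curvature almost everywhere. We use the convention

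$$\nabla^\perp\phi=(\partial_2\phi,-\partial_1\phi)=(\partial_t\phi)n-(\partial_n\phi)t.$$

Write $\Gamma_j=\{r=r_j\}$, $S_j=\{r_{j-1}\le r\le r_j\}$ and $P=S_1\cup\dots\cup S_N$. The neck is the set $\{\theta\in I_1,\ r_1\le r\le r_{N-1}\}$. Its area is at most $Ch$.

**The fields.** Let $\varphi_0=\varphi_N=0$. For $0<j<N$ let $\varphi_j=\varphi^+$ if $j$ is even and $\varphi_j=\varphi^-$ if $j$ is odd. Choose a smooth nondecreasing $\chi$ with $\chi=0$ on $[0,\frac14]$ and $\chi=1$ on $[\frac34,1]$. Put $\rho(r)=\min_{0\le j\le N}|r-r_j|$. On $S_j$ define

$$\Phi=\eta\Big(\varphi_{j-1}+\chi\Big(\frac{r-r_{j-1}}H\Big)(\varphi_j-\varphi_{j-1})\Big),\qquad d=\begin{cases}\zeta\rho,&1<j<N,\\ \rho+\eta\min(1,\rho/h),&j=1,N.\end{cases}$$

Let $\Phi=d=0$ on $Q\setminus P$. Both functions are Lipschitz, and $0\le d\le H$. Finally, set

$$\sigma^*=(1-d+\partial_t\Phi)\,n,\qquad \mathbf w^0=\sigma^*-\nabla^\perp\Phi=(1-d)\,n+(\partial_n\Phi)\,t .$$

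**Lemma 7.** *If $\kappa$ is small enough, the following hold.*

1. *The field $\mathbf w^0$ is continuous and $|\mathbf w^0|\le1$. It equals $n$ on each $\Gamma_j$, $0\le j\le N$, and $x/|x|$ on $\partial Q$.*
2. *The field $\sigma^*$ is Lipschitz, and $\|\operatorname{div}\mathbf w^0\|_{L^q(Q)}=\|\operatorname{div}\sigma^*\|_{L^q(Q)}\le C\ell^{1/q}$.*
3. *We have $|\sigma^*|\le1+\eta$, and the set $\{|\sigma^*|>1\}$ has area at most $Ch$.*

*Proof.* We begin with two observations. First, $\Phi_\theta$ vanishes unless $\theta\in I_0\cup I_1$, and there the curves are circular and $n$ is radial. Hence $\partial_t\Phi=\Phi_\theta/Y$ and $\partial_n\Phi=\Phi_r\,\partial_nr$. Second, $d$ and $\Phi_r$ vanish outside $S_1\cup S_N\cup\{\theta\in I_0\}$, and on this set $Y_r=1$ and $|\nabla r|\le C$.

(1) The derivative $\Phi_r$ is supported in the middle halves of the strips, where the coordinates are smooth. This gives the continuity and the stated values. Where $\Phi_r\ne0$ we have $d\ge H/4$ and $|\partial_n\Phi|\le C\kappa\sqrt H$. For small $\kappa$ it follows that $|\mathbf w^0|^2\le(1-d)^2+d\le1$.

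(2) The function $\Phi_\theta/Y$ is Lipschitz, and the two observations give $|\partial_n(\Phi_\theta/Y)|\le C\eta/H\le C$. Let $Z=(S_1\cup S_N)\cap\{\rho<h\}$, so that $|Z|\le Ch$. Then

$$|\operatorname{div}\sigma^*|\le C+|\nabla d|\le C+C(\eta/h)1_Z .$$

It remains to note that $|Q|\le C\ell$ and $(\eta/h)h^{1/q}=\ell$.

(3) We have $|\partial_t\Phi|\le\eta$, and $\partial_t\Phi\le0$ for $\theta\notin I_1$. On $(S_1\cup S_N)\setminus Z$ we have $d\ge\eta$. So $|\sigma^*|>1$ is possible only in $Z$ and in the neck. ∎

### 4.2 A Dual Estimate

The next estimate does not depend on the load outside $Q$. This will allow us to superpose several annuli.

**Proposition 8.** *There are positive constants $c_\ell,C_\ell,N_\ell$ with the following property. Let $N\ge N_\ell$ and $\varepsilon_N=C_\ell H^{1/(\alpha-1)}$. Let $\mathbf W$ be a field on $\Omega$ that is continuous near $Q$, equals $\mathbf w^0$ on $Q$, and satisfies $|\mathbf W|\le1$ and $f:=-\operatorname{div}\mathbf W\in L^q(\Omega)$. Then $\bar u=0$ and*

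$$\int_0^{\varepsilon_N}\frac{D_f(\varepsilon)}{\varepsilon^2}\,d\varepsilon\ge c_\ell\,\varepsilon_N^{\alpha-1}.\tag{4.1}$$

*Moreover, $\varepsilon^{-p}D_f(\varepsilon)$ is nonincreasing.*

*Proof.* Since $\int fv=\int\mathbf W\cdot\nabla v\le\int|\nabla v|$, we have $J\ge0$. Hence $\bar u=0$.

*Step 1: the value function.* Substituting $v=\varepsilon U$ gives

$$M(\varepsilon):=\frac{\min J_\varepsilon}\varepsilon=\min_U\int_\Omega\Big(\frac{\varepsilon^{p-1}}p|\nabla U|^p+\psi_1(\nabla U)-fU\Big).$$

As a function of $\varepsilon^{p-1}$, this is concave and nondecreasing, with supergradient $\frac1p\varepsilon^{-p}D_f(\varepsilon)$. It is bounded below by $-\frac12\|\mathbf W\|_2^2$, by (2.1). This proves the last assertion, and also

$$M(\varepsilon_N)-M(0^+)=\frac1{p'}\int_0^{\varepsilon_N}\frac{D_f(\varepsilon)}{\varepsilon^2}\,d\varepsilon.\tag{4.2}$$

Testing (2.2) with $u_\varepsilon$ shows that $M(\varepsilon)=-\frac12\|\mathbf w_\varepsilon\|_2^2-D_f(\varepsilon)/(p'\varepsilon)$. Let $\mathbf w$ be a weak limit point of $\mathbf w_\varepsilon$ as $\varepsilon\to0$. Since $\nabla u_\varepsilon\to0$ in $L^p$,

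$$|\mathbf w|\le1,\qquad-\operatorname{div}\mathbf w=f,\qquad M(0^+)\le-\tfrac12\|\mathbf w\|_2^2.\tag{4.3}$$

*Step 2: rigidity on the curves.* In $B_3$ we can write $\mathbf w=\mathbf W+\nabla^\perp\phi$ with $\phi$ Lipschitz. Mollify at scale $\nu$ and take the normal component on $\Gamma_j$. The mollified $\mathbf W$ tends to $n$ uniformly there, so $\partial_t\phi_\nu\le o(1)$. Thus $\phi$ is nonincreasing along the closed curve $\Gamma_j$, and so it equals a constant $c_j$ there.

With $\Psi=\phi-\Phi$ we have

$$\mathbf w=\sigma^*+\nabla^\perp\Psi\ \text{ in }P,\qquad\Psi=c_j-\eta\varphi_j\ \text{ on }\Gamma_j .$$

The function $\varphi^+-\varphi^-$ is not constant on $I_0$. Integrating along the radial segments with $\theta\in I_0$, we get

$$\int_P|\nabla\Psi|^2\ge(N-2)\,\frac{\eta^2}H\,\inf_{k\in\mathbb R}\int_{I_0}|\varphi^+-\varphi^--k|^2\,d\theta\ge c\,\ell H.\tag{4.4}$$

*Step 3: almost orthogonality.* Let $V=YY_r(Y^2+Y_\theta^2)^{-1/2}$, so that $|V_\theta|\le C$. Then

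$$\int_{S_j}\partial_t\Psi\,dx=\iint\Psi_\theta V\,d\theta\,dr=-\iint(\Psi-c_j)V_\theta\,d\theta\,dr.$$

On a radial segment across $S_j$, the quantity $|\Psi-c_j|$ is at most $\eta$ plus the integral of $|\nabla\Psi|$ along that segment. The last integral is therefore at most $CH(\eta+\|\nabla\Psi\|_{L^1(S_j)})$ in absolute value. Summing over $j$ and using $|d-\partial_t\Phi|\le2H$, we find

$$\Big|\int_P\sigma^*\cdot\nabla^\perp\Psi\Big|=\Big|\int_P(1-d+\partial_t\Phi)\,\partial_t\Psi\Big|\le C\eta+CH\|\nabla\Psi\|_{L^2(P)} .$$

Together with (4.4), this gives, for $N\ge N_\ell$,

$$\frac12\int_P\big(|\mathbf w|^2-|\sigma^*|^2\big)\ge\frac14\int_P|\nabla\Psi|^2-CH^{3/2}\ge c\,\ell H.\tag{4.5}$$

*Step 4: a competitor.* Let $\hat\sigma=\sigma^*$ in $P$ and $\hat\sigma=\mathbf w$ elsewhere. Since $\Psi$ is constant on $\Gamma_0$ and on $\Gamma_N$, the field $1_P\nabla^\perp\Psi$ is divergence free. Hence $-\operatorname{div}\hat\sigma=f$.

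Let $\hat{\mathbf w}=\hat\sigma/\max(1,|\hat\sigma|)$. By (2.1) and Young's inequality,

$$\min J_\varepsilon\ge-\frac\varepsilon2\int_\Omega|\hat{\mathbf w}|^2-\frac1{p'}\int_\Omega|\hat\sigma-\hat{\mathbf w}|^{p'} .$$

Now $|\hat{\mathbf w}|\le|\hat\sigma|$, so (4.3), (4.5) and Lemma 7(3) yield

$$M(\varepsilon)-M(0^+)\ge c\,\ell H-\frac{C\eta^{p'}h}\varepsilon=H\Big(c\,\ell-\frac{C\ell^{-q'}H^{1/(\alpha-1)}}\varepsilon\Big).$$

For $\varepsilon=\varepsilon_N$ and $C_\ell$ large, the right side is at least $c\ell H/2$. In view of (4.2), this is (4.1). ∎

### 4.3 Sharpness of the Exponent

**Theorem 9.** *Let $\Omega\subset\mathbb R^2$ be smooth and bounded, $1<p<\infty$ and $\min(2,p')\le q\le\infty$. Let $\omega$ be positive and nondecreasing on $(0,\infty)$, with $\omega(0^+)=0$. Then there is a compactly supported $f\in L^q(\Omega)$ such that $\bar u=0$ and*

$$\limsup_{\varepsilon\to0}\frac{D_f(\varepsilon)}{\omega(\varepsilon)\,\varepsilon^{\alpha(q)}}=\limsup_{\varepsilon\to0}\frac{\|\nabla(u_\varepsilon-\bar u)\|_p^p}{\omega(\varepsilon)\,\varepsilon^{\alpha(q)}}=\infty .$$

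*Proof.* Fix a smooth field $\mathbf W_0$, compactly supported in $B_3$, with $|\mathbf W_0|\le1$ and $\mathbf W_0=x/|x|$ for $1\le|x|\le2$. In that annulus choose disjoint closed concentric annuli $Q_k$, of widths $2\ell_k$, which accumulate only at $|x|=2$ and do not touch it.

On $Q_k$ carry out the construction of Section 4.1. Take $N\ge N_{\ell_k}$ so large that the corresponding parameter $\varepsilon^{(k)}=\varepsilon_N$ satisfies

$$\varepsilon^{(k)}\le1/k,\qquad k\,\omega(\varepsilon^{(k)})\le c_{\ell_k}.$$

Let $\mathbf W$ be the field $\mathbf w^0$ so obtained on each $Q_k$, and $\mathbf W_0$ elsewhere. The fields agree on $\partial Q_k$ and $\sum\ell_k<\infty$. By Lemma 7, $f=-\operatorname{div}\mathbf W$ belongs to $L^q$.

Proposition 8 applies to every $Q_k$ and gives

$$\int_0^{\varepsilon^{(k)}}\frac{D_f(\varepsilon)}{\varepsilon^2}\,d\varepsilon\ge k\,\omega(\varepsilon^{(k)})\,(\varepsilon^{(k)})^{\alpha-1}.$$

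If $D_f(\varepsilon)\le C\omega(\varepsilon)\varepsilon^\alpha$ held for all small $\varepsilon$, we would get $k\le C/(\alpha-1)$ for all large $k$, which is impossible. ∎

For $q=2$, the worst-case error is determined up to constants at every small value of the parameter.

**Theorem 10.** *There is an absolute constant $L_0$ with the following property. Let $\Omega\subset\mathbb R^2$ be smooth and bounded, $1<p<\infty$ and $L\ge L_0$. Then there are $c,C>0$, depending on $p,\Omega,L$, such that for all sufficiently small $\varepsilon$,*

$$c\,\varepsilon^{\frac{9p-6}{7p-4}}\le\sup_{\|f\|_2\le L}D_f(\varepsilon)\le C\,\varepsilon^{\frac{9p-6}{7p-4}} .$$

*If $p\ge2$, the same holds with $\|\nabla(u_\varepsilon-\bar u)\|_p^p$ in place of $D_f(\varepsilon)$. In particular, for $p=2$ the worst-case $H_0^1$ error is of exact order $\gamma^{-3/5}$.*

*Proof.* The upper bounds follow from Theorem 6. For the lower bounds take $q=2$ and a single annulus, with $r_0=1$ and $\ell=1/2$. Extend $\mathbf w^0$ by $\mathbf W_0$. By Lemma 7, the resulting loads $f_N$ satisfy $\|f_N\|_2\le L_0$ with $L_0$ absolute.

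By Theorem 6 there is $\lambda\in(0,1)$, independent of $N$, such that the interval $(0,\lambda\varepsilon_N)$ contributes at most $\frac12c_\ell\varepsilon_N^{\alpha-1}$ to the integral in (4.1). Given a small $\varepsilon$, let $N$ be the largest integer with $\varepsilon\le\lambda\varepsilon_N$. Then $\varepsilon_N\le C\varepsilon$. The monotonicity in Proposition 8 gives

$$\tfrac12c_\ell\,\varepsilon_N^{\alpha-1}\le\int_\varepsilon^{\varepsilon_N}\frac{D_{f_N}(y)}{y^2}\,dy\le\frac{D_{f_N}(\varepsilon)}{\varepsilon^p}\int_\varepsilon^{\varepsilon_N}y^{p-2}\,dy\le C\,\frac{D_{f_N}(\varepsilon)}\varepsilon .$$

Hence $D_{f_N}(\varepsilon)\ge c\varepsilon^\alpha$. Since $\bar u=0$ for these loads, the same bound holds for $\|\nabla(u_\varepsilon-\bar u)\|_p^p$. ∎

## 5 Conclusions

For smooth planar domains and square integrable loads, the exponent $1$ in (1.1) can be raised to $(9p-6)/(7p-4)$ and no further. For the Bingham problem, a regularization error of at most $\mathrm{tol}$ in $H^1$ is thus guaranteed by $\gamma$ of order $\mathrm{tol}^{-5/3}$, instead of $\mathrm{tol}^{-2}$. This order is necessary in the worst case.

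Three questions are left open here. For $q\ne2$ we have not shown that $\alpha(q)$ is attained, and for $p>2$ our upper bound does not cover loads in $L^{p'}\setminus L^2$. For $1<p<2$ the result is sharp for $D$, but it does not determine the best rate in the norm of $W_0^{1,p}$. Finally, the analysis is two-dimensional, and we do not know the exponent in higher dimensions. We also note that the extremal loads oscillate and change sign, so the lower bounds say nothing about a constant pressure drop.
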